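# Capacity to Within a Vanishing Gap for Relay and Single-Interferer Networks with General Additive Noise and Generic High-SNR Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expansion coding reaches the capacity of the additive exponential noise channel at high SNR by accounting for the noise on every digit level. This paper obtains the same vanishing-gap accuracy for two classes of networks. The noises may have any densities with finite mean and finite entropy. Each input either has a power constraint or is non-negative with a mean constraint.

For single-source full-duplex relay networks of any topology, with rationally independent link-strength exponents, we show that the high-SNR capacity is, up to $o(1)$, the sum of the point-to-point capacities of the links in one bottleneck matching. This rate is achieved by memoryless relays that truncate each received sample and read a time-varying table.

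For $K$-user interference networks with one interferer per receiver and well-separated link strengths, we determine the whole capacity region up to $o(1)$. Here the entropy of the noise no longer suffices. In a two-user example with exponential noise, the carry-free expansion model overestimates the sum capacity by more than $0.42$ nat.

## I. Introduction

### A. Background

The deterministic model [2] describes a wireless signal by its binary digits and discards the digits below the noise. It has led to capacity approximations for many networks. These approximations leave an additive gap, which often grows with the size of the network and is not shown to shrink as the SNR increases.

Si, Koyluoglu, Appaiah and Vishwanath [1] refined this picture by expanding the noise as well. The digits of an exponential variable are independent, and coding over these noisy levels closes the gap for the additive exponential noise (AEN) channel at high SNR. They suggested that expansion could also reduce the gaps left by deterministic models and give precise models of networks.

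This raises two questions. Can network capacity be found to within $o(1)$, for exponential or any other noise? If so, is the answer given by the same count of level entropies that works for one link?

### B. Contributions and Organization

We answer both questions for two classes of networks. Throughout, signals are real and logarithms are natural, and we make the following assumptions.

- The noises $Z_i$ are i.i.d. in time and independent across receivers. Each has a fixed law with $\mathbb E|Z_i|<\infty$ and finite differential entropy.
- Each transmitter obeys either $\mathbb EX_j^2\le1$, or $X_j\ge0$ and $\mathbb EX_j\le1$, with expectations averaged over the block. The largest entropy of an admissible input is $H_j$, equal to $\frac12\log(2\pi e)$ or $1$ respectively.

For single-source relay networks with rationally independent exponents, both answers are positive (Theorem 3). Any topology is allowed, including cycles, and the condition holds for almost every choice of exponents. The relays need no block processing: each transmitted symbol depends only on the time and the previous received sample.

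For interference networks with one interferer per receiver and separated link strengths, the first answer is positive and the second is negative (Theorem 6 and Corollary 7). The capacity region depends on each noise through a convex function, which gives the cost of placing undecoded interference near the noise floor.

Section II discusses earlier work. Sections III and IV treat the two classes, and Section V concludes. Proofs are in the appendices.

## II. Related Work

Quantize-map-and-forward [2] and noisy network coding [3] approach the cut-set bound of a $K$-node Gaussian relay network to within $O(K)$ bits, using long blocks at the relays. A linear gap is unavoidable for worst-case gains [4], [5].

Coarse quantization is known to reduce the penalty for forwarding noise [6]. We combine that idea with fine quantization at selected nodes. With these two resolutions, the rate in Theorem 3 can also be derived from [3], but only with block processing at the relays.

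Symbol-by-symbol relaying is optimal in layered linear deterministic networks [7]. Amplify-and-forward is asymptotically optimal for layered Gaussian networks in a regime where the last hop is the bottleneck [8]. Theorem 3 places no restriction on the topology or on the position of the bottleneck. Its treatment of time-varying cuts adapts the uncrossing argument of [2].

For the two-user Gaussian interference channel, Han–Kobayashi coding [9] is within one bit of capacity, and is asymptotically optimal in some regimes [10]. Nam [11] used noisy observations of the interference to reduce the high-SNR gap to about $0.1$ bit for the symmetric real channel. Constant gaps are known for one-to-many channels [12] and for weak cyclic channels [13]. Gaussian Han–Kobayashi coding was recently reported not to be exactly optimal in general [14].

Our interference converse follows the pattern of Telatar and Tse [15], whose side information is a conditionally independent copy of the noisy interference. We use a much noisier copy, and reduce the resulting bound to a single letter without Gaussian extremal inequalities. To our knowledge, no vanishing-gap region has been published for this class of $K$-user networks with general noise.

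## III. Expansion for Relay Networks

### A. Intuition

A relay must decide where to truncate its observation. Digits below the noise level waste rate if they are later forwarded across a tight cut. Discarding digits above the noise level loses information if the relay is receiving across a tight cut. Truncating at the noise level incurs a constant loss of both kinds.

With generic link strengths, all tight cuts have the same essential receivers. These receivers can keep many noisy digits, while every other node truncates well above its noise. The constant losses then fall only on cuts that have growing slack.

### B. Relay Network Problem Setup

Consider a directed graph on $K$ full-duplex nodes, with
$$
Y_i[t]=\sum_{j:\,j\to i} g_{ij}X_j[t]+Z_i[t],\qquad g_{ij}=a_{ij}e^{L\alpha_{ij}} .
$$
The constants $a_{ij}\neq0$ and $\alpha_{ij}>0$ are fixed, and $L\to\infty$. We assume that the $\alpha_{ij}$ are linearly independent over the rationals.

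A source $s$ sends one message to every node of a set $\mathcal D$. The capacity $C$ is defined with arbitrary strictly causal operations at all nodes. A node $i\ne s$ is *memoryless* if $X_i[t]$ is a function of $t$ and $Y_i[t-1]$ alone.

A *matching* is a set of links with distinct tails and distinct heads. Its weight is the sum of its exponents, so different matchings have different weights. For $d\in\mathcal D$, let $\mathcal C_d$ be the family of cuts, that is, node sets containing $s$ but not $d$.

Let $M(\Omega,\Omega')$ be the heaviest matching with tails in $\Omega$ and heads outside $\Omega'$, and let $F(\Omega,\Omega')$ be its weight. Put
$$
F^*=\min_{d\in\mathcal D}\ \min_{\Omega\in\mathcal C_d}F(\Omega,\Omega).
$$
Several cuts may attain the minimum, but exactly one matching has weight $F^*$. We call it the *bottleneck matching* $M^*$, and denote its tails by $A$ and its heads by $B$.

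### C. Small Perturbations and Moving Cuts

For vectors of length $N$, write $\bar h=h/N$, $\bar I=I/N$ and $\|E\|=N^{-1}\sum_t\mathbb E|E[t]|$. The first lemma says that a much weaker signal adds little entropy, uniformly in $N$.

**Lemma 1.** Let $\mathcal P$ be either a single law with finite mean and entropy, or one of the two classes of admissible input laws. Let $H(\mathcal P)$ be its largest entropy. There is a nondecreasing function $\omega$, with $\omega(x)\to0$ as $x\to0$, such that the following hold for every $N$.

1. If the time-averaged marginal law of $S$ lies in $\mathcal P$, then $\bar h(S+E)\le H(\mathcal P)+\omega(\|E\|)$, whatever the dependence between $S$ and $E$.
2. Suppose $\mathcal P$ is a single law and $S$ is i.i.d. with that law. If $V$ has finite mean and $(V,T)$, $S$, $E$ are independent, then
$$\bar h(V+S+E|T)\le\bar h(V+S|T)+\omega(\|E\|).$$

*Proof.* See Appendix A. ∎

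We use one function $\omega$ for all the noises, both input classes, the standard Gaussian law and the uniform law on $[0,1]$.

With memoryless relays, the set of nodes that can distinguish two messages may change at every symbol. We therefore need to control sequences of cuts. Call a step $(\Omega,\Omega')$ *regular* if $M(\Omega,\Omega')=M^*$.

**Lemma 2.** There are constants $\gamma>0$ and $C_0$ such that the function
$$
\psi(\Omega,\Omega')=F(\Omega,\Omega')-F^*-\gamma\,\mathbf 1\{(\Omega,\Omega')\text{ is not regular}\}
$$
satisfies $\sum_{t=1}^N\psi(\Omega_t,\Omega_{t+1})\ge-C_0$ for every $N$, every $d\in\mathcal D$ and every sequence in $\mathcal C_d$.

*Proof.* See Appendix B. ∎

### D. Capacity with Memoryless Relays

**Theorem 3.** For the network of Section III-B, with rationally independent exponents,
$$
C=\sum_{(j\to i)\in M^*}\big[\log|g_{ij}|+H_j-h(Z_i)\big]+o(1)\qquad(L\to\infty).\tag{1}
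$$
The same rate is achievable, up to $o(1)$, when every node other than the source is memoryless.

*Proof.* The converse is the cut-set bound. For achievability, the nodes in $B$ truncate far below their noise and all others truncate far above it. The expected likelihood of a wrong message is then a product of random matrices indexed by cuts, and Lemma 2 shows that only regular steps contribute to its growth. Details are in Appendix C. ∎

Each term of (1) is, up to $o(1)$, the capacity of that link in isolation. For exponential noise and mean constraints,
$$C=\sum_{e\in M^*}\log \mathrm{SNR}_e+o(1),$$
which is the level count of [1] applied to each bottleneck link. For Gaussian noise and power constraints, each term is $\frac12\log\mathrm{SNR}_e$.

**Remark 4.** The network is fixed as $L$ grows, and the convergence is not claimed to be uniform in the exponents. The relays are simple, but the source uses a random code and the destinations decode by exhaustive search.

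## IV. Expansion for Interference Networks

### A. Intuition

A transmitter splits its signal where it crosses the noise floor of an unintended receiver. That receiver decodes the part above the split and treats the part below it as noise.

Let $U$ be the lower part, measured at the scale of that receiver. Its owner benefits from a large $h(U)$, while the receiver suffers from a large $h(U+Z)$. When the link strengths are well separated, this trade-off is the only way in which the shape of the noise matters.

### B. Single-Interferer Problem Setup

There are $K$ transmitter–receiver pairs with independent messages, and
$$
Y_i=e^{n_i}X_i+e^{m_i}X_{\sigma(i)}+Z_i,\qquad \sigma(i)\ne i,\quad m_i>0 .
$$
The map $\sigma$ is otherwise arbitrary, so one transmitter may disturb many receivers. The two-user and cyclic channels are special cases. One-to-many channels are obtained by adding idle users.

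Transmitter $j$ has one *split* $k$, of depth $m_k$, for each receiver $k$ with $\sigma(k)=j$. It also has a *top split* $\circ_j$, of depth $m_{\circ_j}=0$. Let $\mathcal S_j$ be its set of splits.

A *triple* $(i,k,l)$ consists of a receiver $i$, a split $k\in\mathcal S_i$, and a split $l\in\mathcal S_{\sigma(i)}$ with $m_l\le m_i$. The network is *$\Delta$-separated* if:

- distinct splits of the same transmitter differ in depth by at least $\Delta$;
- $|(n_i-m_k)-(m_i-m_l)|\ge\Delta$ for every triple.

If the log-gains are $L$ times fixed, positive, rationally independent numbers, this holds with $\Delta$ proportional to $L$. For the symmetric two-user channel, it holds in the same way whenever $m/n$ is fixed and differs from $\frac12$ and $1$.

### C. The Capacity Region

Define
$$
\Phi_Z(u)=\inf\{h(U+Z|Q):\ h(U|Q)\ge u\},
$$
where $U$ is bounded, $Q$ takes finitely many values, and $(U,Q)$ is independent of $Z$.

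**Lemma 5.** The function $\Phi_Z$ is finite, convex, nondecreasing, and at least $\max\{u,h(Z)\}$. Moreover:

1. Let $Z$ be an i.i.d. vector independent of $(U,T)$. If $U$ has finite mean and $h(U|T)$ is finite, then $\bar h(U+Z|T)\ge\Phi_Z(\bar h(U|T))$.
2. For each $\delta>0$ there is $A_\delta$ such that every $u$ admits a pair $(U,Q)$ with
$$h(U|Q)\ge u,\qquad h(U+Z|Q)\le\Phi_Z(u)+\delta,\qquad 0\le U\le A_\delta(1+e^u).$$

*Proof.* See Appendix D. ∎

To each split $k$, attach an entropy $u_k$ and a number $c_k$, the rate carried above the split. At the top splits, $u_{\circ_j}=H_j$ and $c_{\circ_j}=0$. At the others, we require $|u_k|\le\Delta/3$. Within $\mathcal S_j$, the $c_k$ must be nondecreasing with depth and at most $R_j$.

Let $\mathcal R_\Delta$ be the set of rate vectors for which these numbers can be chosen so that, for every triple,
$$
(R_i-c_k)+(c_i-c_l)\le\Big[\max\{n_i-m_k+u_k,\ m_i-m_l+u_l\}-\Phi_{Z_i}(u_i)\Big]^+ .\tag{2}
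$$

**Theorem 6.** Fix $K$ and the noise laws. For every $\delta>0$ there is $\Delta_0$ such that, for every $\Delta$-separated single-interferer network with $\Delta\ge\Delta_0$, the capacity region and $\mathcal R_\Delta$ are within Hausdorff distance $\delta$ in the maximum norm.

*Proof.* Achievability uses one superposition layer per split. The converse extracts $u_k$ and $c_k$ from an arbitrary code by observing each interfering signal far above and far below the noise floor. Details are in Appendix E. ∎

### D. Exponential and Gaussian Noise

Define
$$\kappa(Z)=\inf_U\,[\,2h(U+Z)-h(U)-h(Z)\,],$$
where $U$ is independent of $Z$ and has finite mean and entropy.

**Corollary 7.** Consider two users with the same input constraint and the same noise law $Z$. Let the direct gains be $e^n$ and the cross gains $e^m$, with $m/n$ fixed in $(\frac23,1)$. As $n\to\infty$,
$$
C_{\rm sum}=2n-m+H-h(Z)-\kappa(Z)+o(1).
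$$
Every noise has $\kappa\ge\log2$. Gaussian noise has $\kappa=\log2$, and exponential noise has $\kappa=1$. In particular, for exponential noise and mean constraints,
$$
C_{\rm sum}=2\log\mathrm{SNR}-\log\mathrm{INR}-1+o(1).\tag{3}
$$

*Proof.* See Appendix F. ∎

Thus Gaussian and exponential noises of equal entropy give the same limit in Theorem 3 but different limits here.

**Remark 8.** Take gains $2^a$ and $2^b$ in the same regime, with $a,b$ integers, and unit-mean exponential noise. Dropping the carries from the expansion gives the model
$$
Y_{i,l}=X_{i,l-a}\oplus X_{\sigma(i),l-b}\oplus Z_{i,l},\qquad \Pr\{Z_{i,l}=1\}=q_l=\frac1{1+e^{2^l}} .
$$
Use independent input digits with parameters $q_l$, and make private those digits that reach the other receiver at levels $l\le1$. With $H_2$ the binary entropy function, put
$$
\beta_1=\sum_{l\le1}[\log2-H_2(q_l)]<0.480,\qquad \beta_2=\sum_{l\ge2}H_2(q_l)<0.094 .
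$$
Summing over levels, each receiver gets at least $a\log2-\beta_1$ nats about its own input and the other user's common digits. Given both common parts, it gets at least $(a-b)\log2-\beta_2-o(1)$ nats about its private digits. The other two Han–Kobayashi constraints have growing slack, as in Appendix F.

The model therefore supports the sum rate $(2a-b)\log2-0.574-o(1)$, which exceeds (3) by more than $0.42$ nat. On one link the carries can be decoded at no cost [1]. In this network, no scheme can remove their cost.

## V. Conclusion

The vanishing gap obtained in [1] for one exponential-noise link extends to general noise in two classes of networks. In single-source relay networks with rationally independent exponents, only the noise entropies on the bottleneck matching matter, and memoryless relays suffice. In separated single-interferer networks, the functions $\Phi_{Z_i}$ determine the limiting region.

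The proofs do not cover coinciding link strengths or interference networks with several interferers at a receiver. Finding practical end-to-end codes for the memoryless relaying scheme also remains open.

## Appendix A: Proof of Lemma 1

By subadditivity and concavity of entropy, part 1 reduces to $N=1$. Take $S_r$ with laws in $\mathcal P$, and $E_r$ with $\mathbb E|E_r|\to0$. Along a subsequence, $S_r+E_r$ converges weakly to some $\mu\in\mathcal P$, with first absolute moments bounded by a constant $M$.

Let $\mathcal L_b$ be the Laplace law of scale $b$. Every $V$ with finite mean satisfies
$$
h(V)=\log(2b)+\mathbb E|V|/b-D(P_V\|\mathcal L_b).
$$
Lower semicontinuity of relative entropy gives $\limsup h(S_r+E_r)\le H(\mathcal P)+M/b$. Letting $b\to\infty$ proves part 1.

For part 2, data processing gives
$$
h(V+S+E|T)-h(V+S|T)=I(E;V+S+E|T)\le I(E;S+E)=h(S+E)-h(S).
$$
Now apply part 1.

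## Appendix B: Proof of Lemma 2

*Submodularity.* We first show that
$$
F(\Omega_1\cup\Omega_2,\Omega_1'\cup\Omega_2')+F(\Omega_1\cap\Omega_2,\Omega_1'\cap\Omega_2')\le F(\Omega_1,\Omega_1')+F(\Omega_2,\Omega_2').\tag{4}
$$
Let $M_\cup$ and $M_\cap$ attain the two terms on the left. Regard tails and heads as the two sides of a bipartite multigraph. The union of the two matchings consists of alternating paths and even cycles.

Call a tail exceptional if it lies in exactly one of $\Omega_1,\Omega_2$. Call a head exceptional if it lies in exactly one of $\Omega_1',\Omega_2'$. Exceptional tails meet only $M_\cup$, and exceptional heads meet only $M_\cap$, so both can occur only as endpoints of paths.

A path with both ends on the same side has end edges from different matchings. A path with ends on opposite sides has end edges from the same matching. Hence no component contains two exceptional vertices.

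Colour the edges of each component alternately $1$ and $2$. If it has an exceptional tail in $\Omega_r$, or an exceptional head outside $\Omega_r'$, give the edge there colour $r$. The edges of colour $r$ then form a matching from $\Omega_r$ to the complement of $\Omega_r'$. This proves (4).

*Closed walks.* Consider the $r$ pairs $(\Omega_t,\Omega_{t+1})$ of a closed walk in $\mathcal C_d$. Repeatedly replace two incomparable pairs by their coordinatewise union and intersection. By (4), the total weight does not increase. The sum of the squared sizes of the pairs strictly increases, so the process ends in a chain.

Each node occurs equally often in the first and second coordinates, and the replacements preserve these counts. A chain is determined by the counts, so all its members have the form $(\Theta,\Theta)$ with $\Theta\in\mathcal C_d$. The original walk therefore has weight at least $rF^*$.

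If equality holds, rational independence forces its $r$ matchings to use each link of $M^*$ exactly $r$ times and no other link. Every step is then regular.

There are finitely many simple cycles of cuts. For small $\gamma>0$, the sum of $\psi$ is thus non-negative on each of them. Every walk decomposes into simple cycles and one path of fewer than $2^K$ steps, which proves the lemma.

## Appendix C: Proof of Theorem 3

Write $C^*$ for the sum in (1). Let $\mathbf G_{B'A'}$ be the gain matrix from tails $A'$ to heads $B'$. If it is square, its determinant is a signed sum over matchings, and the heaviest matching dominates as $L\to\infty$.

We use the following consequence twice. Suppose $M^*$ is the heaviest matching from $A^+\supseteq A$ into $B^+\supseteq B$. Let $\mathbf P$ be the square submatrix of $[\mathbf G_{B^+A^+}\ \ \mathbf I]$ formed by the columns of $A$ and the unit columns of $B^+\setminus B$. Every other maximal minor involves only matchings lighter than $M^*$. By Cramer's rule,
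$$
|\det\mathbf P|=(1+o(1))\prod_{M^*}|g_{ij}|,\qquad \mathbf P^{-1}v\to0\ \text{ for every remaining column }v.\tag{5}
$$

### Converse

Choose a cut $\Omega$ attaining $F^*$. The cut-set bound and concavity of entropy give
$$
C\le\sup\, h(\mathbf G_{\Omega^c\Omega}X_\Omega+Z_{\Omega^c})-\sum_{i\notin\Omega}h(Z_i),
$$
where the inputs have admissible marginals and may be dependent.

Apply (5) with $A^+=\Omega$ and $B^+=\Omega^c$. Multiplying the received vector by $\mathbf P^{-1}$ gives $(X_A,Z_{\Omega^c\setminus B})$ plus a perturbation whose first absolute moment tends to zero, uniformly over the inputs. By subadditivity and Lemma 1, the received vector has entropy at most
$$
\log|\det\mathbf P|+\sum_{j\in A}H_j+\sum_{i\in\Omega^c\setminus B}h(Z_i)+o(1).
$$
Hence $C\le C^*+o(1)$.

### Achievability

*1) Truncation.* Fix $\delta>0$. Choose continuous, compactly supported input densities $f_j$ that are admissible, have cost strictly below $1$, and satisfy $h(f_j)\ge H_j-\delta$.

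Let $W$ be uniform on $[0,1]$. By Lemma 1, there is an integer $\tau$ such that, for all $i$,
$$
h(Z_i+2^{-\tau}W)\le h(Z_i)+\delta,\qquad h(W+2^{-\tau}Z_i)\le\delta .
$$
Put $\lambda_i=2^{-\tau}$ for $i\in B$ and $\lambda_i=2^\tau$ otherwise. Each node $i\ne s$ computes
$$
\hat Y_i[t]=\lfloor Y_i[t]/\lambda_i+D_i[t]\rfloor ,
$$
where the offsets $D_i[t]$ are independent, uniform on $[0,1]$, and part of the code.

For any real variable $\zeta$, the probability that $\lfloor\zeta+x\rfloor=k$ equals the density of $\zeta+W$ at $k+1-x$. Averaging over $x$ modulo $1$ gives the dithering identity [16]:
$$
\eta:=H(\hat Y|X,D)=\sum_{i\ne s}h(W+Z_i/\lambda_i)\le\sum_{i\in B}[h(Z_i)-\log\lambda_i]+K\delta.\tag{6}
$$

*2) Code.* Draw all table entries $\varphi_{i,t}(y)$, $y\in\mathbb Z$, independently from $f_i$. For message $w$, the source sends $\varphi_{s,t}(w)$. Node $i\ne s$ sends $\varphi_{i,t}(\hat Y_i[t-1])$, with $\hat Y_i[0]=0$.

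The tables are fresh at each time, so the triples $(X[t],Z[t],D[t])$ are i.i.d. under the random ensemble. Let $\mathcal T$ denote their whole sequence. Given $\mathcal T$, the table entries that were not used remain independent with their original laws.

*3) Decoder.* Fix a destination $d$. A message $w$ and an array $y$ of truncated outputs determine inputs $x[t]$ through the tables. Let $p_t$ be the conditional law of $\hat Y[t]$ given the inputs and offsets at time $t$, and define
$$
\Lambda(w)=\sum_{y:\ y_d=\hat Y_d}\ \prod_{t=1}^Np_t(y[t]\,|\,x[t]).
$$
The decoder looks for a unique message with $\Lambda(w)\ge e^{-N(\eta+\delta)}$. For the true message, the true array alone meets this threshold with probability tending to one, by the law of large numbers.

*4) Wrong messages.* Given $\mathcal T$, redraw at time $t$ the inputs of $\Omega$ and all the noises, keeping everything else. Let $P_t(\Omega,\Omega')$ be the probability that the truncated outputs change at exactly the nodes of $\Omega'\setminus\{s\}$.

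For a wrong message $w'$ and an array $y$, put
$$\Omega_1=\{s\},\qquad \Omega_{t+1}=\{s\}\cup\{i:\ y_i[t]\ne\hat Y_i[t]\}.$$
These sets lie in $\mathcal C_d$. At time $t$, the nodes in $\Omega_t$ read unused table entries, and the others send their true inputs. Grouping arrays by their sequence of cuts gives
$$
\mathbb E[\Lambda(w')|\mathcal T]=\sum_{\Omega_2,\dots,\Omega_{N+1}\in\mathcal C_d}\ \prod_{t=1}^NP_t(\Omega_t,\Omega_{t+1}).
$$
By Lemma 2,
$$
\mathbb E[\Lambda(w')|\mathcal T]\le e^{LC_0}\prod_{t=1}^N\ \max_{\Omega}\sum_{\Omega'}P_t(\Omega,\Omega')\,e^{L\psi(\Omega,\Omega')}.\tag{7}
$$

*5) Irregular steps.* Let $A'$ and $B'$ be the tails and heads of $M(\Omega,\Omega')$. Condition on everything except the redrawn inputs of $A'$. The new outputs at $B'$ then have density at most $\prod_{A'}\|f_j\|_\infty/|\det\mathbf G_{B'A'}|$, and must fall in a prescribed box of volume $\prod_{B'}\lambda_i$.

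For large $L$, this gives $P_t(\Omega,\Omega')\le C_1e^{-LF(\Omega,\Omega')}$, with $C_1$ independent of $L$. Each irregular term in (7) is therefore at most $C_1e^{-L(F^*+\gamma)}$.

*6) Regular steps.* These have $\psi=0$. For fixed $\Omega$, the events corresponding to different regular $\Omega'$ are disjoint, and each implies that $\hat Y_B$ is unchanged.

Let $f_A=\prod_{j\in A}f_j$, and mark redrawn variables by primes. Let $\tilde Y$ be uniform on the quantization box containing $Y_B$. Changing variables from $X'_A$ to $Y'_B$ shows that $\hat Y_B$ is unchanged with probability
$$
\frac{\prod_B\lambda_i}{|\det\mathbf G_{BA}|}\ \mathbb E\big[f_A(X_A+E_\Omega)\,\big|\,\mathcal T\big],
$$
where
$$
E_\Omega=\mathbf G_{BA}^{-1}\big[\tilde Y-Y_B+\mathbf G_{B,\Omega\setminus A}(X-X')_{\Omega\setminus A}+Z_B-Z_B'\big].
$$
If $\Omega$ has a regular step, then $M^*$ is the heaviest matching from $\Omega$ into $B$. By (5), and since $|\tilde Y_i-Y_i|\le\lambda_i$, we get $E_\Omega\to0$ as $L\to\infty$.

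Let $\xi_t$ be the largest of these conditional expectations over such $\Omega$, or $0$ if there is none. Then $\xi_t\le\|f_A\|_\infty$. By dominated convergence, $\limsup_L\xi_t\le f_A(X_A[t])$.

*7) Rate.* By steps 5 and 6, the $t$-th factor in (7) is at most
$$
\rho_t=\frac{\prod_B\lambda_i}{|\det\mathbf G_{BA}|}\,\big(\xi_t+C_2e^{-\gamma L}\big),
$$
with $C_2>0$ independent of $L$. For fixed $L$, the variables $\log\rho_t$ are bounded and i.i.d. With probability tending to one, $\prod_t\rho_t\le e^{N(\mathbb E\log\rho_1+\delta)}$.

On that event, apply Markov's inequality given $\mathcal T$ and a union bound over the wrong messages. The error probability vanishes whenever
$$R<-\mathbb E\log\rho_1-\eta-2\delta.$$
The reverse Fatou lemma gives
$$
\limsup_{L\to\infty}\mathbb E\log(\xi_1+C_2e^{-\gamma L})\le\mathbb E\log f_A(X_A)=-\sum_{j\in A}h(f_j).
$$
Together with (5) and (6), every rate below $C^*-(2K+2)\delta-o(1)$ is decodable at all destinations.

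Finally, the empirical input costs converge in mean to values below $1$. Hence some realization of the tables and offsets has small error probability and meets every constraint. Since $\delta$ is arbitrary, the theorem follows.

## Appendix D: Proof of Lemma 5

Time sharing gives convexity, a uniform $U$ gives finiteness, and monotonicity is immediate. In particular, $\Phi_Z$ is continuous. The lower bound holds because adding an independent variable cannot decrease entropy.

For part 1, first take a scalar $U$ with finite mean and entropy. Let $U_M$ be $U$ conditioned on $|U|\le M$, an event of probability $p_M$. Then $h(U_M)\to h(U)$, and
$$
h(U+Z)\ge p_M\Phi_Z(h(U_M))+(1-p_M)h(Z).
$$
Hence $h(U+Z)\ge\Phi_Z(h(U))$. For vectors, the chain rule and Jensen's inequality give
$$
h(U+Z|T)\ge\sum_th(U[t]+Z[t]\,|\,U^{t-1},T)\ge\sum_t\Phi_Z\big(h(U[t]\,|\,U^{t-1},T)\big)\ge N\Phi_Z(\bar h(U|T)).
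$$

For part 2, if $|u|$ is large, take $U$ uniform on $[0,e^u]$. Lemma 1 gives $h(U+Z)\le\max\{u,h(Z)\}+\delta$. On the remaining compact range of $u$, continuity of $\Phi_Z$ shows that finitely many bounded pairs $(U,Q)$ suffice. Translating each $U$ makes it non-negative.

## Appendix E: Proof of Theorem 6

*Layer* $k$ of transmitter $j$ has rate $c_{k^+}-c_k$, where $k^+$ is the next deeper split. The deepest layer has rate $R_j-c_k$. The left side of (2) is a sum of layer rates.

By *backing off* we mean replacing each layer rate $r$ by $(r-4\delta)^+$. This costs each user at most $4K\delta$. It also lowers every left side of (2) by at least $4\delta$, or makes it zero. We prove the theorem with $4K\delta$ in place of $\delta$.

### Converse

Choose $\theta\ge1$ and $\varepsilon>0$ such that $\omega(\mathbb E|Z_i|/\theta)\le\delta$ for all $i$, and $\omega(\varepsilon)\le\delta$. Take a reliable code of large length $N$.

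For each non-top split $k\in\mathcal S_j$, let $\Gamma_k$ and $\Gamma_k'$ be fresh standard Gaussian vectors. Define
$$
V_k=e^{m_k}X_j,\qquad S_k=V_k+Z_k,\qquad T_k=V_k+\theta\Gamma_k,
$$
$$
c_k=\bar I(X_j;T_k),\qquad u_k=\bar h(V_k+\varepsilon\Gamma_k'|T_k),\qquad v_k=\bar h(S_k|T_k).
$$
At a top split, put $V_k=X_j$ and $T_k=0$. In all cases $\|V_k-T_k\|\le\theta$.

A shallower $T_k$ is a degraded version of a deeper one. Thus the $c_k$ increase with depth, and they are at most $R_j$. At non-top splits,
$$
\tfrac12\log(2\pi e\varepsilon^2)\le u_k\le\tfrac12\log\big(2\pi e(\theta^2+\varepsilon^2)\big),
$$
so $|u_k|\le\Delta/3$ for large $\Delta$. Lemmas 1 and 5 give
$$
v_i\ge\bar h(V_i+\varepsilon\Gamma_i'+Z_i|T_i)-\delta\ge\Phi_{Z_i}(u_i)-\delta.\tag{8}
$$

Lemma 1 also gives $\bar h(T_i|S_i)\le\bar h(\theta\Gamma_i-Z_i)\le\bar h(\theta\Gamma_i)+\delta$, so $\bar I(S_i;T_i)\ge c_i-\delta$. Fix a triple $(i,k,l)$. Data processing gives $\bar I(S_i;T_l)\le c_l$, and therefore
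$$
\bar h(S_i|T_l)=v_i+\bar I(S_i;T_i)-\bar I(S_i;T_l)\ge v_i+c_i-c_l-\delta .
$$
The pair $(X_i,T_k)$ is independent of $(S_i,T_l)$. By Fano's inequality, for large $N$,
$$
R_i-\delta\le\bar I(X_i;Y_i,T_k|T_l)=c_k+\bar h(Y_i|T_k,T_l)-\bar h(S_i|T_l).
$$
Combining the last two bounds,
$$
(R_i-c_k)+(c_i-c_l)\le\bar h(Y_i|T_k,T_l)-v_i+2\delta.\tag{9}
$$

It remains to bound the entropy on the right. For any split $k$, if $E$ is independent of $(V_k,T_k)$ and $\|E\|$ is small enough, then
$$
\bar h(V_k+E|T_k)\le u_k+\delta.\tag{10}
$$
At a top split, this is part 1 of Lemma 1. Otherwise, add $\varepsilon\Gamma_k'$ and apply part 2 after scaling by $1/\varepsilon$.

Put $a=n_i-m_k$ and $b=m_i-m_l\ge0$, so that $Y_i=e^aV_k+e^bV_l+Z_i$. Separation leaves three cases.

1. If $a\ge b+\Delta$, subtract $e^bT_l$ and apply (10) with $E=e^{b-a}(V_l-T_l)+e^{-a}Z_i$. This gives $\bar h(Y_i|T_k,T_l)\le a+u_k+\delta$.
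2. If $b\ge a+\Delta$ and $l\ne i$, then $b\ge\Delta$. Subtract $e^aT_k$ and apply (10) at split $l$ with $E=e^{a-b}(V_k-T_k)+e^{-b}Z_i$. This gives the bound $b+u_l+\delta$.
3. If $l=i$ and $a\le-\Delta$, subtract $e^aT_k$ and apply part 2 of Lemma 1 with $S=Z_i$ and $E=e^a(V_k-T_k)$. This gives the bound $v_i+\delta$.

In each case $\|E\|\le e^{-\Delta}(\theta+\mathbb E|Z_i|)$. The required $\Delta_0$ is therefore independent of the gains, the code and $N$.

By (8) and (9), every inequality (2) holds with at most $4\delta$ added to its right side. Backing off produces a point of $\mathcal R_\Delta$.

### Achievability

Take a point of $\mathcal R_\Delta$. For each non-top split $k$, choose $(U_k,Q_k)$ from part 2 of Lemma 5 for $Z_k$ and $u_k$, independently across splits. Let $Q$ collect the $Q_k$. With one $A_\delta$ for all the noises, put
$$\nu=KA_\delta(1+e^{\Delta/3})e^{-\Delta},$$
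which tends to zero as $\Delta\to\infty$.

Let $U_{\circ_j}$ be $1-2\nu$ times an independent maximum-entropy input, and send
$$
X_j=\sum_{k\in\mathcal S_j}e^{-m_k}U_k .
$$
The non-top terms sum to a value in $[0,\nu]$, so the cost constraint holds strictly.

Use a random superposition code given a common i.i.d. sequence $Q^N$. The codeword of each layer is indexed by the messages of that layer and of all shallower layers. Any transmitted word that violates the cost constraint is replaced by zero, an event of vanishing probability.

Receiver $i$ jointly tests its own layers and the interfering layers shallower than split $i$, using thresholds on the information densities. Only its own message must be unique.

Classify a wrong candidate by its first wrong own layer $k$ and its first wrong interfering layer $l$, with $l=i$ if there is none. The exponent of the number of such candidates is at most the left side of (2). By the usual change of measure, each passes with probability at most $e^{-N(I_{ikl}-\delta/2)}$, where
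$$
I_{ikl}=h(Y_i\,|\,Q,\text{ own layers above }k,\text{ interfering layers above }l)-h(U_i+E+Z_i|Q).
$$
Here $E\in[0,\nu]$ is the received sum of the interfering layers deeper than $i$.

Conditioning on all layers except $k$, or all except $l$, shows that the first entropy is at least
$$\max\{n_i-m_k+u_k,\ m_i-m_l+u_l\}+\log(1-2\nu).$$
By Lemmas 1 and 5, the second entropy is at most $\Phi_{Z_i}(u_i)+\delta+\omega(\nu)$. Since $I_{ikl}\ge0$, for large $\Delta$ it is at least the right side of (2) minus $3\delta$.

After backing off, each class of wrong candidates is either empty or has exponent at most $I_{ikl}-\delta$. The error probability therefore vanishes.

## Appendix F: Proof of Corollary 7

Write $\Phi=\Phi_Z$. The network is $\Delta$-separated with $\Delta$ proportional to $n$. For large $n$, the constraints (2) at receiver 1 are
$$
\begin{aligned}
R_1+c_1&\le n+H-\Phi(u_1), & R_1-c_2&\le n-m+u_2-\Phi(u_1),\\
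R_1-c_2+c_1&\le m+H-\Phi(u_1), & R_1&\le n+H-\Phi(u_1),
\end{aligned}
$$
and those at receiver 2 are symmetric.

By Lemma 5, $\inf_u[2\Phi(u)-u]=h(Z)+\kappa(Z)$. Adding the first two constraints at both receivers gives
$$R_1+R_2\le2n-m+H-h(Z)-\kappa(Z).$$
Conversely, fix $u_1=u_2$ nearly attaining the infimum, and make those four constraints tight with symmetric rates. Then $R_i=n-m/2+O(1)$ and $c_i=m/2+O(1)$. All other constraints hold because $\frac23<m/n<1$. Theorem 6 now gives the formula.

The entropy power inequality gives
$$2h(U+Z)\ge\log\big(e^{2h(U)}+e^{2h(Z)}\big)\ge\log2+h(U)+h(Z),$$
with equality for i.i.d. Gaussian $U$ and $Z$.

For exponential noise, the inequality we need is an entropy analogue of Bliss's inequality [17], and we include a direct proof. By scaling, take $\mathbb EZ=1$, so that $h(Z)=1$. By Lemma 5, it suffices to prove the lower bound for bounded $U$.

Let $f$ and $g$ be the densities of $U$ and $U+Z$, so that $f=g+g'$. We have $g\le1$, and on the support of $f$ the function $g$ is at least a constant times the distribution function of $U$. Hence $f\log g$ is integrable and $\int g'\log g=0$. It follows that
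$$
2h(U+Z)-h(U)=\int f\log\frac f{g^2}.
$$
Let $P$ be the distribution function of $U+Z$, and let $\epsilon>0$. Apply $\log x\ge1-1/x$ with $x=f(P+\epsilon)/g^2$, and integrate the term containing $g'$ by parts:
$$
\int f\log\frac f{g^2}\ge1-\int\frac{g^2}{P+\epsilon}-\int(g+g')\log(P+\epsilon)=1-\int_0^1\log(p+\epsilon)\,dp .
$$
The right side tends to $2$ as $\epsilon\to0$, so $\kappa\ge1$.

For equality, take $f(y)=\exp(-2y-e^{-y})$, for which $g(y)=\exp(-y-e^{-y})$. Their entropies are $2\gamma_{\rm E}$ and $1+\gamma_{\rm E}$, where $\gamma_{\rm E}$ is Euler's constant. Then $2h(U+Z)-h(U)=2$, and $\kappa=1$.
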